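# A Sharp Threshold at the Johnson Bound for Last-Layer Pruning Model Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting an $\epsilon$-optimal network from $M$ pruned candidates incurs a sample cost of order $\epsilon^{-2}\log M$. We ask whether a learner can avoid this cost by returning a somewhat larger network. Each candidate keeps $s$ of the $d$ neurons in the last hidden layer of one frozen network, while the learner may keep any $k\ge s$ of them and refit the output weights. We consider squared loss, sub-Gaussian data with arbitrary covariance, small $\epsilon$, and the worst case over pools.

For fixed ratios $s/d$ and $k/d$ and large $d$, there is a sharp threshold at $k_*=2s-s^2/d$, the Johnson bound for constant-weight codes. Below it, the sample complexity at constant confidence is $\Theta(d/\epsilon+\epsilon^{-2}\log M)$, even for exponentially large pools. Above it, $O(d/\epsilon+\epsilon^{-2})$ samples suffice for every pool. At the threshold, the coefficient of $\epsilon^{-2}$ has order $\log\min\{M,d\}$. When $d$ exceeds a fixed power of $2s$ and $s\le k<2s$, this coefficient has order $\min\{\log M,(2s-k)\log(d/s)\}$.

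## 1 INTRODUCTION

A trained network can be pruned in many ways, and the choice among them has to be made from data. The paper *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous, n.d.) treats each pruned network as a frozen feature map with a trainable linear head. It measures a learner by the *inter-model excess risk*, which is the gap to the best candidate equipped with its best head. Its guarantee for the algorithm `L1Sel` has order $\epsilon^{-2}\log M$ in the tolerance $\epsilon$ and the pool size $M$. Although written with an $\Omega$, this is a sufficient sample size for one algorithm, so it leaves open what other learners can achieve.

For a learner that must return one of the candidates, the order $\epsilon^{-2}\log M$ cannot be improved (Juditsky et al., 2008). Deployment, however, constrains only the size of the returned network. A learner with room for two whole candidates can combine them and remove the $\epsilon^{-2}$ term (Audibert, 2007; Gaïffas & Lecué, 2011). Between these cases lies a question specific to pruning, where all candidates draw on the same neurons: *how many neurons must be restored before the cost $\epsilon^{-2}\log M$ disappears?*

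We show that the answer is the expected size of the union of two random candidates. If the candidates keep 10% of a wide layer, the threshold is 19%. To compete with all such candidates, a learner that keeps 18.9% of the neurons needs order $d/\epsilon^2$ samples, just as if it had kept 10%. A learner that keeps 19.1% needs only order $d/\epsilon+1/\epsilon^2$.

Our results concern last-layer pruning, squared loss and sub-Gaussian data. They are as follows.

- **A lower bound up to the threshold.** At a constant pruning rate, with the budget a constant factor below $k_*$, every learner needs $\Omega(\epsilon^{-2}\log M)$ samples on a worst-case pool, for every $M\le\binom ds$. The learner may use masks outside the pool and may know the feature distribution. We build the hard instances from real error-correcting codes that can be decoded with integer operations.

- **A matching algorithm.** An elimination procedure with at most $2M$ least-squares fits attains this bound. It is also optimal at and above $k_*$, where $\log M$ is replaced by $\log\min\{M,d/(k-k_*+1)\}$ (Theorem 1).

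- **High pruning rates.** When $d$ exceeds a fixed power of $2s$, we determine the sample complexity up to absolute constants for every budget $s\le k<2s$ (Theorem 2).

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$. For a vector $\theta$, $\|\theta\|_0$ counts its nonzero entries and $\theta_J$ is its restriction to $J$. For a random variable $f$, let $\|f\|_{\mathcal P}=(\mathbb Ef^2)^{1/2}$ and $\|f\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{f^2/t^2}\le2\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors.

### 2.2 PROBLEM SETUP

**Pruned candidates.** Let $\phi(\mathbf x)\in\mathbb R^d$ be the last hidden layer of a frozen network, and let $(\mathbf x,y)\sim\mathcal P$ with $y\in\mathbb R$. A head $\theta\in\mathbb R^d$ has risk $\mu(\theta)=\mathbb E(y-\phi(\mathbf x)^\top\theta)^2$. Neurons with zero output weight can be deleted, as in the `L1Sel+` step of Anonymous (n.d.), so the head keeps $\|\theta\|_0$ neurons. A *pool* is a collection $\mathcal S=\{S_1,\dots,S_M\}$ of masks $S_m\subseteq[d]$ with $|S_m|\le s$.

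**Definition 1** (Inter-model excess risk; Anonymous, n.d.). *Let $\theta^*$ minimize $\mu$ among heads supported on some mask of $\mathcal S$. The inter-model excess risk of a head $\theta$ is $\mathcal E(\theta)=\mu(\theta)-\mu(\theta^*)$.*

**Size budget.** The learner knows the pool and receives $N$ i.i.d. pairs $(\phi(\mathbf x_i),y_i)$. It may return any head $\hat\theta$ with $\|\hat\theta\|_0\le k$, where $s\le k\le d$. It may be randomized, and its running time is unrestricted.

**Definition 2** (Sample complexity). *$N(\mathcal S)$ is the least $N$ for which some learner achieves $\mathbb P(\mathcal E(\hat\theta)\le\epsilon)\ge1-\delta$ for every law of $(\phi(\mathbf x),y)$ satisfying Assumption 1 below. $N^*$ is the maximum of $N(\mathcal S)$ over pools of at most $M$ masks.*

Enlarging a pool can only increase $N(\mathcal S)$. For $M=\binom ds$, therefore, $N^*$ is the cost of competing with the best $s$-sparse head.

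## 3 MAIN RESULTS

### 3.1 ALGORITHM

---

**Algorithm 1** Merge and Eliminate

1: **Inputs:** pool $\mathcal S$, budget $k$, and two independent samples of size $n$ with empirical risks $\hat\mu$ and $\hat\mu'$

2: For each $m$, let $\theta_m$ minimize $\hat\mu$ over heads supported on $S_m$

3: $\mathcal M\leftarrow[M]$ and $\mathcal L\leftarrow\emptyset$

4: **while** $\mathcal M\ne\emptyset$ **do**

5: $\quad\hat m\leftarrow\arg\min_{m\in\mathcal M}\hat\mu(\theta_m)$ and $\mathcal N\leftarrow\{m\in\mathcal M:|S_m\cup S_{\hat m}|\le k\}$

6: $\quad$Let $\tilde\theta$ minimize $\hat\mu$ over heads supported on $S_m\cup S_{\hat m}$ for some $m\in\mathcal N$

7: $\quad\mathcal L\leftarrow\mathcal L\cup\{\tilde\theta\}$ and $\mathcal M\leftarrow\mathcal M\setminus\mathcal N$

8: **end while**

9: **Return** $\arg\min_{\theta\in\mathcal L}\hat\mu'(\theta)$

---

**Elimination Step (lines 4–8).** The current leader $\hat m$ is merged with each remaining candidate that fits beside it within the budget. The best merged head replaces all of these candidates. No two leaders fit together, so their masks have small overlaps, and there are few rounds when $k$ is large enough.

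**Selection Step (line 9).** The second sample chooses among the merged heads. Only this step costs order $\epsilon^{-2}$ samples.

### 3.2 SAMPLE COMPLEXITY

**Assumption 1** (Sub-Gaussian data). *We have $\mathbb Ey^2\le1$, and every linear combination $f$ of $y$ and the coordinates of $\phi(\mathbf x)$ satisfies $\|f\|_{\psi_2}\le5\|f\|_{\mathcal P}$.*

**Discussion of Assumption 1.** The constant 5 can be replaced by any larger one. The assumption covers centered Gaussian data with any covariance, and it does not require any candidate to be well specified. It replaces the boundedness, noise and compatibility assumptions of Anonymous (n.d.). Our hard instances for the $\epsilon^{-2}$ terms have bounded features, labels in $\{\pm1\}$ and nonsingular covariance. They therefore satisfy those assumptions too, with constants that depend on $d$ and $\epsilon$.

From now on, $2\le M\le\binom ds$, $0<\delta\le1/8$ and $0<\epsilon\le\epsilon_0$. Here $\epsilon_0$ is a small absolute constant that we have not optimized. Define
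$$N_0=\frac{s+\log(M/\delta)}{\epsilon},\qquad k_*=2s-\frac{s^2}{d}.$$

**Theorem 1** (Constant pruning rates). *There is an absolute constant $C_1$ with the following property. Fix $\gamma\in(0,1/2)$, let $d$ be large enough in terms of $\gamma$, and let $\gamma d\le s\le(1-\gamma)d$. The following bounds hold with constants depending only on $\gamma$, and Algorithm 1 attains the upper bounds.*

*(i) If $s\le k<k_*$ and $\zeta=1-k/k_*$, then*
$$N_0+\frac{\min\{\log M,\zeta^{C_1}d\}+\log(1/\delta)}{\epsilon^2}\ \lesssim\ N^*\ \lesssim\ N_0+\frac{\log(M/\delta)}{\epsilon^2}.$$
*In particular, $N^*\asymp N_0+\epsilon^{-2}\log(M/\delta)$ whenever $s\le k\le(1-\gamma)k_*$.*

*(ii) If $k_*\le k\le\min\{2s,d\}-2$, then*
$$N^*\asymp N_0+\frac{\log\min\{M,\ d/(k-k_*+1)\}+\log(1/\delta)}{\epsilon^2}.$$

*(iii) If $k\ge\min\{2s,d\}$, then $N^*\asymp N_0$.*

**Discussion of Theorem 1.** Part (iii) is the known fast rate of aggregation, included for comparison. Parts (i) and (ii) locate the threshold. For the pool of all masks at constant confidence, the coefficient of $\epsilon^{-2}$ has order $d$ a constant factor below $k_*$, order $\log d$ at $\lceil k_*\rceil$, and at most constant order a constant factor above $k_*$. In terms of pruning rates, if the candidates prune a fraction $t$ of the layer, the threshold is at pruning rate $t^2$.

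The main difficulty is the lower bound in (i). It requires exponentially many $s$-sparse heads that are nearly tied and that no $k$-sparse head improves upon. Averaging two tied heads lowers the risk, so even partial averaging must exceed the budget. Putting the candidates on disjoint sets of neurons gives only $d/s$ of them, and making their heads linearly independent gives at most $d$.

We instead encode vertices of a cube $\{\pm1\}^T$, with $T\asymp d$, as sparse heads. Every $k$-sparse vector in their span decodes, up to a scale factor, to a vector of *odd integers*. No such vector is closer to the origin than the vertices are, so the extra neurons give no advantage.

**Theorem 2** (High pruning rates). *There is an absolute constant $C_2$ with the following property. Let $s\le k<2s$ and $r=2s-k$, and suppose that $d/s\ge(2s/r)^{C_2}$. Then, with absolute constants,*
$$N^*\asymp N_0+\frac{\min\{\log M,\ r\log(d/s)\}+\log(1/\delta)}{\epsilon^2}.$$

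**Discussion of Theorem 2.** The hypothesis holds for all these budgets once $d\ge(2s)^{C_2+1}$. At constant confidence, competing with the best $s$-sparse head then takes order $s\log d/\epsilon+(2s-k)\log d/\epsilon^2$ samples.

Finally, we bound how ill-conditioned the hard instances have to be.

**Proposition 1** (Conditioning). *In the setting of Theorem 1, let $\kappa$ be the condition number of $\mathbb E\phi\phi^\top$. There is a constant $C_\gamma$, depending only on $\gamma$, such that the following hold.*

*(a) If $s\le k\le(1-\gamma)k_*$, the lower bound of order $\epsilon^{-2}\log(M/\delta)$ holds even when the feature distribution is known and $\kappa\le C_\gamma\epsilon^{-2}$.*

*(b) If $k\ge s+\gamma d$, then $C_\gamma\kappa(d+\log(1/\delta))/\epsilon$ samples suffice for every pool.*

A condition number independent of $d$ and $M$ thus suffices for the lower bound. Once a constant fraction of the neurons is restored, a cost of $d/\epsilon^2$ at constant confidence requires $\kappa\gtrsim1/\epsilon$.

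## 4 CONCLUSION

For last-layer pruning at a constant rate, with squared loss and arbitrary covariance, the worst-case cost $\epsilon^{-2}\log M$ persists until the budget approaches the Johnson bound. Beyond that bound, merging candidates removes the pool size from the $\epsilon^{-2}$ term. We have not determined the exact dependence on $\zeta$ in Theorem 1(i) as $\zeta\to0$, or closed the gap between $\epsilon^{-1}$ and $\epsilon^{-2}$ in Proposition 1. Pruning earlier layers changes the features themselves and is not covered by our upper bounds.

## A RELATED WORK

**Model selection and aggregation.** Slow rates for learners confined to a nonconvex class go back to Lee et al. (1998). The lower bound $\sqrt{\log M/N}$ for selectors appears in Juditsky et al. (2008). The star estimator of Audibert (2007) achieves the fast rate by combining two functions. The closest earlier work is Gaïffas & Lecué (2011), who ask how many dictionary elements an optimal aggregate must use and show that the answer is two. In our notation, this corresponds to $s=1$, where there are no intermediate budgets. El Hanchi et al. (2024) give distribution-dependent guarantees for empirical risk minimization over a collection of feature maps. We know of no published result that gives the dependence on $M$ at intermediate budgets or identifies the threshold $k_*$.

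Our merging step is a version of the star estimator, and its analysis follows the offset argument of Liang et al. (2015). Independence numbers play a similar role in learning with feedback graphs (Mannor & Shamir, 2011). The lower bound $N_0$ is a standard packing argument (cf. Raskutti et al., 2011).

**Sparse optimization.** Enlarged supports have mainly been studied for computational reasons. Shalev-Shwartz et al. (2010) give algorithms, and Foster et al. (2015) and Lin et al. (2026) give conditional hardness results. Our lower bounds are statistical and apply to all learners. Proposition 1(b) adapts the usual progress argument for greedy methods.

**Codes.** We use the bound of Johnson (1962), expander codes (Sipser & Spielman, 1996), and the distance amplification of Alon et al. (1992). Lemma 7 runs the $\ell_1$ argument of Berinde et al. (2008) modulo a lattice. Reconstruction by integer operations also appears in black-box secret sharing (Cramer & Fehr, 2002). For hardness of approximation, Bhattiprolu et al. (2025) construct real codes containing $2^{d^{\Omega(1)}}$ sparse Boolean vectors with little overlap. Our application needs $2^{\Omega(d)}$ vectors at the exact overlap threshold, together with control of the risk of every other sparse vector.

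## B SAMPLE COMPLEXITY AT CONSTANT PRUNING RATES

### B.1 PRELIMINARY

Set $\rho=2^{-28}$ and $\epsilon_0=\rho/96$. Let $\alpha(\mathcal S)$ be the largest number of masks in $\mathcal S$ whose pairwise unions all have more than $k$ elements.

**Definition 3.** *For $Q\ge2$ and $W>w>0$, an $(L,Q,w,W)$-family is a set of $Q$ linearly independent vectors in $\mathbb R^L$ with two properties. Each vector has at most $w$ nonzero entries. Every linear combination with two or more nonzero coefficients has at least $W$ nonzero entries.*

The proof rests on four lemmas. The constants in the first three are absolute.

**Lemma 1.** *For every pool, Algorithm 1 achieves*
$$N(\mathcal S)\lesssim N_0+\mathbb 1\{\alpha(\mathcal S)>1\}\,\epsilon^{-2}\log(\alpha(\mathcal S)/\delta).$$

**Lemma 2.** *For every budget, $N^*\gtrsim N_0$.*

**Lemma 3.** *(a) If $\mathcal S$ contains the supports of a $(d,Q,s,W)$-family with $W>k$, then $N(\mathcal S)\gtrsim\epsilon^{-2}\log(Q/\delta)$.*

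*(b) Suppose that an $(L,Q,w,W)$-family exists. Let $B$ be an integer with $BL\le d$, $Bw\le s$ and $BW>k$. Put $h=\lceil B-k/W\rceil$ and $b=\lfloor\log_4Q\rfloor$. If $b\ge(40/\rho)\log(eB/h)$, then*
$$N^*\gtrsim\epsilon^{-2}\big(\min\{\log M,hb\}+\log(1/\delta)\big).$$

**Lemma 4.** *(a) There is $Q_0=Q_0(\gamma)\ge2$ such that the following holds for $p\in[\gamma,1-\gamma]$, $Q\ge Q_0$ and $L\ge Q^4$. There exist $Q$ subsets of $[L]$, each of size at most $pL$, whose pairwise unions have size at least $(2p-p^2)L+2L/Q^3$.*

*(b) Let $Q\ge2$ and $W>w$. Any $Q$ subsets of $[L]$ of size at most $w$, whose pairwise unions have size at least $W+Q-1$, are the supports of an $(L,Q,w,W)$-family.*

Sections B.2–B.5 prove these lemmas, and Section B.6 deduces Theorem 1. The technical lemmas stated along the way are proved in Section B.7.

### B.2 PROOF OF LEMMA 1

Let $P_n$ be the empirical mean on the first sample, and write $\|\theta\|_n^2=P_n(\phi^\top\theta)^2$. Call a subspace $F$ of the span of $y$ and the features *$\eta$-accurate* if
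$$|P_n(fg)-\mathbb E(fg)|\le\eta\|f\|_{\mathcal P}\|g\|_{\mathcal P}\quad\text{for all }f,g\in F.$$
We use Theorem 5.39 of Vershynin (2012), applied to an orthonormal basis of $F$, in the following form. Under Assumption 1 and for $\eta\le1/2$, a fixed $F$ is $\eta$-accurate with probability at least $1-\delta'$ provided that
$$n\ge C\eta^{-2}\big(\dim F+\log(2/\delta')\big).\tag{1}$$

**Lemma 5.** *Suppose that an $\eta$-accurate subspace with $\eta\le1/2$ contains $y$, $\phi^\top\theta$ and $\phi^\top\theta^*$. If $\hat\mu(\theta)\le\hat\mu(\theta^*)-\omega\|\theta-\theta^*\|_n^2$ for some $\omega>0$, then $\mathcal E(\theta)\le5\eta^2/\omega$.*

Let $S_{m^*}$ support $\theta^*$, and consider the round in which $m^*$ is eliminated. The leader satisfies $\hat\mu(\theta_{\hat m})\le\hat\mu(\theta_{m^*})\le\hat\mu(\theta^*)$. The midpoint of $\theta_{\hat m}$ and $\theta^*$ is feasible in line 6, so
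$$\Delta:=\hat\mu(\theta^*)-\hat\mu(\tilde\theta)\ge\tfrac14\|\theta_{\hat m}-\theta^*\|_n^2.$$
Also, $\tilde\theta$ is a least-squares fit over a subspace that contains $\theta_{\hat m}$. Therefore
$$\|\tilde\theta-\theta_{\hat m}\|_n^2=\hat\mu(\theta_{\hat m})-\hat\mu(\tilde\theta)\le\Delta.$$
The triangle inequality gives $\Delta\ge\|\tilde\theta-\theta^*\|_n^2/9$.

Apply (1) with $\eta^2=\epsilon/90$ to the $M^2$ subspaces spanned by $y$ and the features in $S_m\cup S_{m'}\cup S_{m^*}$. If $n\ge CN_0$, they are all $\eta$-accurate with probability at least $1-\delta/2$. Lemma 5 then gives $\mathcal E(\tilde\theta)\le\epsilon/2$.

The masks of any two leaders have a union larger than $k$, so $|\mathcal L|\le\alpha(\mathcal S)$. If $\alpha(\mathcal S)=1$, the proof is complete. Otherwise, condition on the first sample. Apply (1) on the second sample, with $\eta'=\epsilon/16$, to the span of each residual $y-\phi^\top\theta$ with $\theta\in\mathcal L$. If $n\ge C\epsilon^{-2}\log(\alpha(\mathcal S)/\delta)$, then with probability at least $1-\delta/2$ the output satisfies
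$$\mu(\hat\theta)\le\frac{1+\eta'}{1-\eta'}\,\mu(\tilde\theta)\le\mu(\tilde\theta)+\epsilon/2.$$
The last step uses $\mu(\tilde\theta)\le2$. $\square$

### B.3 PROOF OF LEMMA 2

We use a standard testing inequality.

**Lemma 6.** *Suppose that $Q\ge2$ distributions have pairwise Kullback–Leibler divergence at most $D$. If a test identifies each of them from $N$ samples with probability at least $1-\delta$, then $ND\ge\frac14\log(Q/\delta)$.*

Let $\phi$ be a standard Gaussian vector, and let $y$ be $\phi^\top\theta$ plus independent centered Gaussian noise of variance $1/2$, where $\|\theta\|_2\le6\sqrt\epsilon$. Assumption 1 holds, and the pairwise divergences are at most $144\epsilon$. If $\theta$ is supported on a mask of the pool, then $\mathcal E(\hat\theta)=\|\hat\theta-\theta\|_2^2$. A successful learner therefore identifies $\theta$ within any $3\sqrt\epsilon$-separated set.

A volume argument gives $2^s$ such heads on a single mask. Hence $N^*\gtrsim(s+\log(1/\delta))/\epsilon$, which proves the lemma when $\log M\le6s$.

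Now let $\log M>6s$. A random $s$-set meets a given $s$-set in at least $s/2$ elements with probability at most $2^s(s/d)^{s/2}$. Since $M\le(ed/s)^s$, a greedy choice yields at least
$$2^{-s}(d/s)^{s/2}\ge\sqrt M\,e^{-3s/2}\ge M^{1/4}$$
sets with pairwise intersections smaller than $s/2$. Take $\lceil M^{1/4}\rceil$ of them as the pool. The heads $3\sqrt{\epsilon/s}\,\mathbf 1_S$ are $3\sqrt\epsilon$-separated, so $N^*\gtrsim\epsilon^{-1}\log M$. $\square$

### B.4 PROOF OF LEMMA 3

For $a\in\mathbb R$, write $|t|_a=\operatorname{dist}(t,a\mathbb Z)$. This function is even and subadditive in $t$, and $|t|_0=|t|$. We need an outer code that recovers erasures modulo every $a$, and a way to spread its coordinates over blocks.

**Lemma 7.** *For every $T\ge16$, there are a matrix $H$ with $T$ columns and a set $\mathcal C_T\subseteq\{\pm1\}^T$ of size at least $2^{T/2}$ on which $H\sigma$ is constant. Moreover, whenever $Hu=0$, $a\in\mathbb R$ and $|E|\le\rho T$,*
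$$\sum_{j\in[T]}|u_j|_a\le3\sum_{j\notin E}|u_j|_a.\tag{2}$$
*In particular, distinct words of $\mathcal C_T$ differ in more than $\rho T$ coordinates.*

**Lemma 8.** *Let $1\le h\le B$ and $b\ge(40/\rho)\log(eB/h)$ be integers, and set $T=\lfloor\rho hb/2\rfloor$. There are sets $J_1,\dots,J_B$ of size at most $2b$ that cover $[T]$, such that any $h$ of them cover all but at most $\rho T$ coordinates.*

For part (b), take $T$ and the sets $J_i$ from Lemma 8, noting that $T\ge20$. Choose $\mathcal C\subseteq\mathcal C_T$ of size $\min\{M,|\mathcal C_T|\}$. For part (a), set $L=d$ and $B=h=1$, take $T\ge\max\{16,2\log_2Q\}$ and $J_1=[T]$, and choose $\mathcal C\subseteq\mathcal C_T$ of size $Q$.

In both cases, the words of $\mathcal C$ show at most $Q$ different patterns on each $J_i$. It suffices to prove a lower bound of order $\epsilon^{-2}\log(|\mathcal C|/\delta)$.

**STEP 1: ENCODING WORDS AS SPARSE HEADS**

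For each block $i$, assign distinct vectors $g_{i,\pi}$ of the family to the patterns $\pi\in\{\sigma_{J_i}:\sigma\in\mathcal C\}$. Define
$$\theta^\sigma=(g_{1,\sigma_{J_1}},\dots,g_{B,\sigma_{J_B}},0,\dots,0)\in\mathbb R^d.$$
Each $\theta^\sigma$ has at most $Bw\le s$ nonzero entries. Their supports form the pool.

Let $\Pi$ be the orthogonal projection onto the span of these heads. For $\theta\in\mathbb R^d$, write $z=\Pi\theta=\sum_\sigma c_\sigma\theta^\sigma$, and set
$$\ell(\theta)=\sum_\sigma c_\sigma,\qquad\nu(\theta)=\sum_\sigma c_\sigma\sigma\in\mathbb R^T.$$
The $i$-th block of $z$ is $z_i=\sum_\pi v_{i,\pi}g_{i,\pi}$, where $v_{i,\pi}=\sum_{\sigma:\sigma_{J_i}=\pi}c_\sigma$. For every $i$,
$$\ell=\sum_\pi v_{i,\pi},\qquad\nu_j=\sum_\pi v_{i,\pi}\pi_j\quad(j\in J_i).\tag{3}$$
By linear independence, $z_i$ determines the coefficients $v_{i,\pi}$. Since the $J_i$ cover $[T]$, the maps $\ell$ and $\nu$ are well defined and linear. They satisfy $\ell(\theta^\sigma)=1$ and $\nu(\theta^\sigma)=\sigma$.

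**STEP 2: DECODING AN ARBITRARY SPARSE HEAD**

We show that there is $\Gamma>0$ such that every $\theta$ with $\|\theta\|_0\le k$ satisfies
$$\frac1T\sum_{j}\big(|\ell(\theta)|-|\nu_j(\theta)|\big)_+\le\Gamma\,\|\theta-\Pi\theta\|_2.\tag{4}$$

Fix a block $i$ and a set $U\subseteq[L]$ with $|U|<W$. Consider the linear map $v\mapsto(\sum_\pi v_\pi g_{i,\pi})_{[L]\setminus U}$. By Definition 3, every vector in its kernel has at most one nonzero entry. The kernel is a subspace, so it lies in a single coordinate axis, say that of $\pi^0$. Hence, for all $v$,
$$\sum_{\pi\ne\pi^0}|v_\pi|\le\Gamma_0\Big\|\Big(\sum_\pi v_\pi g_{i,\pi}\Big)_{[L]\setminus U}\Big\|_2.\tag{5}$$
There are finitely many subfamilies and sets $U$, so $\Gamma_0>0$ can be chosen to depend only on the family.

Call block $i$ *light* if the $i$-th block $\theta_i$ of $\theta$ has fewer than $W$ nonzero entries. At most $k/W$ blocks are not light, so at least $h$ are light. For a light block, apply (5) with $U=\operatorname{supp}\theta_i$. Together with (3), this gives
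$$|\nu_j-\ell\pi^0_j|\le2\Gamma_0\|z_i-\theta_i\|_2\qquad(j\in J_i).$$

Fix $\sigma^0\in\mathcal C$ and put $u=\nu-\ell\sigma^0$. Then $Hu=0$, because $H\sigma$ is constant on $\mathcal C$. For $j$ covered by a light block, we have $\ell\pi_j^0-\ell\sigma_j^0\in2\ell\mathbb Z$, and so $|u_j|_{2\ell}\le|\nu_j-\ell\pi_j^0|$. The light blocks leave a set $E$ of at most $\rho T$ coordinates uncovered. By (2) and Cauchy–Schwarz,
$$\sum_j|u_j|_{2\ell}\le6\Gamma_0\max_i|J_i|\,\sqrt B\,\|z-\theta\|_2.$$
The quantity $|u_j|_{2\ell}$ is the distance from $\nu_j$ to the odd multiples of $\ell$, which is at least $(|\ell|-|\nu_j|)_+$. This proves (4) with
$$\Gamma=6\Gamma_0\max_i|J_i|\,\sqrt B/T.\tag{6}$$

**STEP 3: THE HARD DISTRIBUTIONS**

Set
$$\tau=\frac{12\epsilon}\rho\le\frac18,\qquad K=\frac{3\Gamma}{2\sqrt\epsilon},\qquad\lambda=\frac{\sqrt\epsilon}{\max_\sigma\|\theta^\sigma\|_2}.$$
Define an injective linear map $A:\mathbb R^d\to\mathbb R^{1+T+2d}$ by
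$$A\theta=\big(\ell(\theta),\ \nu(\theta)/\sqrt T,\ K(\theta-\Pi\theta),\ \lambda\theta\big).$$
Let $\mathbf x=(x_0,x_1,\dots,x_{T+2d})$ have independent uniform signs as entries, and let $\phi(\mathbf x)=A^\top\mathbf x$. This feature distribution is the same under all hypotheses.

Under hypothesis $\sigma\in\mathcal C$, the label $y\in\{\pm1\}$ has conditional mean
$$f_\sigma(\mathbf x)=\frac{x_0}2+\frac\tau{m_T}\operatorname{sign}\Big(\sum_{j=1}^T\sigma_jx_j\Big),\qquad m_T=\frac{\mathbb E|\sum_{j=1}^Tx_j|}{\sqrt T},$$
where $\operatorname{sign}(0)=0$. The normalized sum has variance 1 and fourth moment at most 3, so Hölder's inequality gives $m_T\ge1/\sqrt3$. Thus $|f_\sigma|\le3/4$ and $|f_\sigma-f_{\sigma'}|\le4\tau$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathcal P_\sigma\|\mathcal P_{\sigma'})\le\mathbb E\frac{(f_\sigma-f_{\sigma'})^2}{1-f_{\sigma'}^2}\le37\tau^2.\tag{7}$$

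By symmetry, $\beta:=\mathbb E[y\mathbf x]=(1/2,\ \tau\sigma/\sqrt T,\ 0,\ 0)$, and $\|\beta\|_2\le3/4$. For $f=ty+v^\top\mathbf x$, it follows that
$$\mathbb Ef^2\ge t^2+\|v\|_2^2-\tfrac32|t|\|v\|_2\ge\tfrac18(|t|+\|v\|_2)^2.$$
Comparison with Gaussian moments gives $\|f\|_{\psi_2}\le\sqrt{8/3}\,(|t|+\|v\|_2)$. Since $\sqrt{64/3}<5$, Assumption 1 holds.

**STEP 4: A NEAR-OPTIMAL HEAD IDENTIFIES THE HYPOTHESIS**

Under $\sigma$, we have $\mu(\theta)=1-\|\beta\|_2^2+\Phi(\theta)$, where
$$\Phi(\theta)=\|A\theta-\beta\|_2^2=(\ell-\tfrac12)^2+\frac1T\sum_j(\nu_j-\tau\sigma_j)^2+K^2\|\theta-\Pi\theta\|_2^2+\lambda^2\|\theta\|_2^2.$$
Put
$$\Phi_*=\min_t\big[(t-\tfrac12)^2+(t-\tau)^2\big]=\tfrac12(\tfrac12-\tau)^2\le\tfrac18.$$
The minimizer $t$ lies in $[0,1]$, so the candidate $t\theta^\sigma$ has $\Phi\le\Phi_*+\epsilon$.

Let $\theta$ be $k$-sparse with $\mathcal E(\theta)\le\epsilon$. Then $\Phi(\theta)\le\Phi_*+2\epsilon\le9/64$, which forces $1/8\le\ell\le7/8$. Put $D_j=(\ell-|\nu_j|)_+$ and $I=\{j:\nu_j\sigma_j\le0\}$. Using convexity of the square and $0\le\ell-\tau\le1$, we obtain
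$$\begin{aligned}(\nu_j-\tau\sigma_j)^2&=(|\nu_j|-\tau)^2+4\tau|\nu_j|\,\mathbb 1\{j\in I\}\\&\ge(\ell-\tau)^2-2D_j+4\tau(\ell-D_j)\,\mathbb 1\{j\in I\}\\&\ge(\ell-\tau)^2-3D_j+\tfrac\tau2\,\mathbb 1\{j\in I\}.\end{aligned}$$
Average over $j$ and apply (4). With $R=\|\theta-\Pi\theta\|_2$,
$$\Phi(\theta)\ge\Phi_*+\frac{\tau|I|}{2T}-3\Gamma R+K^2R^2\ge\Phi_*+\frac{\tau|I|}{2T}-\epsilon.$$
Therefore $|I|\le6\epsilon T/\tau=\rho T/2$.

Distinct words differ in more than $\rho T$ coordinates. Hence $\sigma$ is the unique word of $\mathcal C$ nearest to the sign vector of $\nu(\theta)$, however the signs of zero entries are chosen. A successful learner thus identifies $\sigma$ with probability at least $1-\delta$. Lemma 6 and (7) give
$$N\ge\frac{\log(|\mathcal C|/\delta)}{148\tau^2}\gtrsim\frac{\log(|\mathcal C|/\delta)}{\epsilon^2}.\qquad\square$$

### B.5 PROOF OF LEMMA 4

**(a)** Put $p'=p-L^{-1/3}$. For large $Q_0$, we have $p'(1-p')\ge\gamma/4$ and $Q\ge2/\gamma$. Independently for each element of $[L]$, draw $Z\in\{\lfloor p'Q\rfloor,\lceil p'Q\rceil\}$ with mean $p'Q$, and place the element in $Z$ of the $Q$ sets, chosen uniformly.

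The element lies in a given set with probability $p'$. Since $\operatorname{Var}Z\le1/4$, it lies in two given sets with probability
$$\frac{\mathbb EZ(Z-1)}{Q(Q-1)}\le p'^2-\frac{p'(1-p')Q-1/4}{Q(Q-1)}\le p'^2-\frac\gamma{8Q}.$$
By Hoeffding's inequality, the probability that some set exceeds its expected size by $L^{2/3}$, or that some pairwise union falls short of its expected size by $L^{2/3}$, is at most $Q^2e^{-2L^{1/3}}<1$. In the remaining outcomes, all sets have size at most $pL$, and all pairwise unions have size at least
$$\Big(2p-p^2+\frac\gamma{8Q}-3Q^{-4/3}\Big)L.$$
For large $Q_0$, this is at least $(2p-p^2+2Q^{-3})L$.

**(b)** The sets are nonempty because $W>w$. Choose vectors with these supports whose nonzero entries, $n$ in total, are algebraically independent over $\mathbb Q$. Consider a combination with at least two nonzero coefficients, scaled so that one coefficient is 1. Suppose that it vanishes at $t$ coordinates in the union of the supports involved.

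At each such coordinate, one of the nonzero entries is a rational function of the coefficients and of the other entries at that coordinate. All $n$ entries therefore lie in a field generated by $n-t$ entries and at most $Q-1$ coefficients. Comparing transcendence degrees gives $t\le Q-1$. The combination thus has at least $W$ nonzero entries. This also proves linear independence. $\square$

### B.6 MAIN PROOF OF THEOREM 1

Put $p=s/d$, so that $k_*=(2p-p^2)d$. Lemma 2 supplies the term $N_0$ in every lower bound.

**Upper bounds.** For (i), apply Lemma 1 with $\alpha\le M$. For (iii), apply it with $\alpha=1$. For (ii), put $G=k-k_*+1\ge1$ and use Johnson's argument. If $|S|,|S'|\le s$ and $|S\cup S'|\ge k+1$, then
$$\langle\mathbf 1_S-p\mathbf 1,\ \mathbf 1_{S'}-p\mathbf 1\rangle=(1-p)(|S|+|S'|)+p^2d-|S\cup S'|\le-G.$$
Each of these vectors has squared norm at most $d$. Expanding the squared norm of the sum of $\alpha$ of them gives $0\le\alpha d-\alpha(\alpha-1)G$. Hence $\alpha\le\min\{M,1+d/G\}$, and Lemma 1 gives the upper bound in (ii).

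**A two-mask lower bound.** For large $d$, the budgets in both (i) and (ii) satisfy $k\le\min\{2s,d\}-2$. Take two $s$-sets whose union has size $\min\{2s,d\}$. Lemma 4(b) with $W=k+1$, followed by Lemma 3(a), gives
$$N^*\gtrsim\epsilon^{-2}\log(2/\delta).\tag{8}$$

**Lower bound in (ii).** Let $Q=\lfloor(d/G)^{1/4}\rfloor$. If $Q<Q_0$, then $d/G$ is bounded and (8) suffices. Otherwise, Lemma 4(a) with $L=d$ gives $Q$ masks whose pairwise unions have size at least
$$k_*+2d/Q^3\ge k_*+2GQ\ge k+Q.$$
Apply Lemma 4(b) with $W=k+1$, and then Lemma 3(a), to $\min\{M,Q\}$ of these masks. The claim follows because $d/G\le Q^8$.

**Lower bound in (i).** Set
$$b=\lceil(40/\rho)\log(2e/\zeta)\rceil+\lceil\log_4Q_0\rceil,\qquad Q=4^b,\qquad L=Q^4.$$
Then $L\le C_\gamma\zeta^{1-C_1}$ for an absolute constant $C_1$. If $\zeta d<4L$, then $\zeta^{C_1}d\le4C_\gamma$ and (8) suffices.

Suppose that $\zeta d\ge4L$. The two parts of Lemma 4 give an $(L,Q,w,W)$-family with $w=pL$ and $W=(2p-p^2)L$. Take $B=\lfloor d/L\rfloor$. Then $BL\le d$, $Bw\le s$ and $\zeta B\ge2$. Moreover,
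$$B-\frac kW=B-(1-\zeta)\frac dL\ge\zeta B-1\ge\frac{\zeta B}2.$$
Thus $h\ge\zeta B/2$ and $eB/h\le2e/\zeta$. Lemma 3(b) applies, with $hb\ge\zeta d/(4L)\gtrsim\zeta^{C_1}d$.

The last assertion of (i) follows from $\zeta\ge\gamma$ and $\log M\le d$. $\square$

### B.7 PROOFS FOR TECHNICAL LEMMAS

#### B.7.1 PROOF OF LEMMA 5

Write $f=\phi^\top\theta$, $f^*=\phi^\top\theta^*$ and $t=\|f-f^*\|_{\mathcal P}$. We have $\mu(\theta^*)\le\mu(0)\le1$ and $\mu(\theta)\le2\hat\mu(\theta)\le2\hat\mu(\theta^*)\le3$. Hence $\|f+f^*-2y\|_{\mathcal P}\le3$, and
$$\mathcal E(\theta)=\mathbb E(f-f^*)(f+f^*-2y)\le\hat\mu(\theta)-\hat\mu(\theta^*)+3\eta t\le-\frac{\omega t^2}2+3\eta t\le\frac{9\eta^2}{2\omega}.\qquad\square$$

#### B.7.2 PROOF OF LEMMA 6

Under the first distribution, some other index $j$ is returned with probability at most $\delta/(Q-1)\le2\delta/Q$. Under distribution $j$, it is returned with probability at least $7/8$. The data-processing inequality gives
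$$ND\ge\tfrac78\log\frac Q{2\delta}-\log2.$$
This is at least $\frac14\log(Q/\delta)$, because $Q/\delta\ge16$. $\square$

#### B.7.3 PROOF OF LEMMA 7

Take $m=\lfloor T/16\rfloor\ge T/32$ checks. Join each coordinate to 8 independent, uniformly random checks, allowing repeated edges. If a given set of $t$ coordinates has fewer than $6t$ neighbors, then at least $2t$ of its edges hit a check that an earlier edge has already hit. This has probability at most $2^{8t}(8t/m)^{2t}$. A union bound over all sets of size at most $\rho T$ gives a failure probability of at most
$$\sum_{1\le t\le\rho T}\big(2^{24}et/T\big)^t\le\sum_{t\ge1}(e/16)^t<1.$$
Fix a graph in which every set of $t\le\rho T$ coordinates has at least $6t$ neighbors. Let $H$ be its matrix of edge multiplicities.

On $\{\pm1\}^T$, a check of degree $n_i$ takes at most $n_i+1$ values. The number of possible values of $H\sigma$ is therefore at most
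$$\prod_i(n_i+1)\le(1+8T/m)^m\le129^{T/16}\le2^{T/2}.$$
Let $\mathcal C_T$ be a largest fiber.

To prove (2), order $E$ by decreasing $|u_j|_a$, and list the edges leaving $E$ in this order. Call an edge *first* if no earlier edge reaches its check. Let $e_j$ count the edges of $j$ that are not first. By expansion, the $e_j$ sum to at most $2t$ over the first $t$ coordinates. Summation by parts gives
$$\sum_{j\in E}e_j|u_j|_a\le2\sum_{j\in E}|u_j|_a.$$

The values on the edges at each check sum to zero. The $|\cdot|_a$-size of a first edge is therefore at most the total size of the other edges at its check. Summing over checks gives
$$\sum_{j\in E}(8-e_j)|u_j|_a\le\sum_{j\in E}e_j|u_j|_a+8\sum_{j\notin E}|u_j|_a.$$
Hence $\sum_{j\in E}|u_j|_a\le2\sum_{j\notin E}|u_j|_a$, which proves (2).

For the distance claim, take $a=0$ and $u=\sigma-\sigma'$. If $u$ had at most $\rho T$ nonzero entries, then (2) with $E=\operatorname{supp}u$ would force $u=0$. $\square$

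#### B.7.4 PROOF OF LEMMA 8

Put $b$ independent uniform elements of $[T]$ in each $J_i$. A given set of more than $\rho T$ coordinates is missed by $h$ given blocks with probability at most $e^{-\rho hb}$. The number of choices of the set and the blocks is at most
$$2^T(eB/h)^h\le e^{\rho hb/2+\rho hb/40}<e^{\rho hb}.$$
Some outcome therefore avoids all these events. Since $T\le Bb$, adding at most $b$ further elements to each $J_i$ makes the sets cover $[T]$. $\square$

## C SAMPLE COMPLEXITY AT HIGH PRUNING RATES

*Proof of Theorem 2.* Take $\alpha$ masks whose pairwise unions exceed $k$, and enlarge each to size exactly $s$. Their pairwise intersections have size less than $r$, so no $r$-set lies in two of them. Therefore
$$\alpha\le\binom dr\Big/\binom sr\le(ed/s)^r.$$
Together with $\alpha\le M$, Lemma 1 gives the upper bound.

For the lower bound, let $L=Q=\lfloor d/s\rfloor$. The standard basis of $\mathbb R^L$ is an $(L,Q,1,2)$-family. Take $B=s$, so that $h=\lceil r/2\rceil$ and $eB/h\le(2s/r)^3$. Since $2s/r\ge2$, a large enough $C_2$ ensures that $b=\lfloor\log_4Q\rfloor$ satisfies both $b\ge(40/\rho)\log(eB/h)$ and $b\gtrsim\log(d/s)$. Lemma 3(b) applies with $hb\gtrsim r\log(d/s)$, and Lemma 2 supplies the term $N_0$. $\square$

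## D THE ROLE OF THE CONDITION NUMBER

*Proof of Proposition 1.* **(a)** Use the instance from the lower bound in Theorem 1(i). Its feature distribution does not depend on $\sigma$, so revealing it does not affect the argument. Since $\zeta\ge\gamma$, the parameters $L$, $Q$ and $b$ are bounded in terms of $\gamma$. For large $d$, we have $\zeta d\ge4L$ and $B\asymp T\asymp d$.

Only finitely many set systems can arise in Lemma 4. Fix one family for each. Then $\Gamma_0$ is bounded, and the singular values of the family are bounded above and away from zero, in terms of $\gamma$. By (6), $K^2\lesssim1/(\epsilon d)$. Also $\|\theta^\sigma\|_2^2\asymp d$, so $\lambda^2\asymp\epsilon/d$.

By (3), every block satisfies $\ell^2+\|\nu_{J_i}\|_2^2\lesssim\|z_i\|_2^2$. Summing over blocks gives $B\ell^2+\|\nu\|_2^2\lesssim\|\theta\|_2^2$. Therefore
$$\frac\epsilon d\,\|\theta\|_2^2\lesssim\|A\theta\|_2^2\lesssim\frac1{\epsilon d}\,\|\theta\|_2^2.$$
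Since $\mathbb E\phi\phi^\top=A^\top A$, this gives $\kappa\lesssim\epsilon^{-2}$.

**(b)** Let $\hat\theta$ minimize $\hat\mu$ over all $k$-sparse heads, and put $v=\hat\theta-\theta^*$. Suppose that the span of $y$ and all the features is $\eta$-accurate with $\eta\le1/2$. From $\hat\mu(\hat\theta)\le\hat\mu(\theta^*)$, we get $\langle\nabla\hat\mu(\theta^*),v\rangle\le-\|v\|_n^2$.

Partition $[d]$ into $q=\lceil d/(k-s)\rceil\le2/\gamma$ sets $J$ of size at most $k-s$, and regard each $v_J$ as a vector in $\mathbb R^d$. The empirical covariance has condition number at most $3\kappa$, so $\sum_J\|v_J\|_n^2\le3\kappa\|v\|_n^2$. Every head $\theta^*+tv_J$ is $k$-sparse. Averaging over $J$, with $t=1/(6\kappa)$, gives
$$\hat\mu(\hat\theta)-\hat\mu(\theta^*)\le\frac{-t+3\kappa t^2}q\,\|v\|_n^2=-\frac{\|v\|_n^2}{12\kappa q}.$$
Lemma 5 yields $\mathcal E(\hat\theta)\le60\kappa q\eta^2$. Take $\eta^2=\epsilon/(60\kappa q)$ and apply (1). $\square$
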